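\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\err}{\mathtt{err}}
\newcommand{\fstar}{{f^{\star}}}
\newcommand{\fhat}{{\widehat{f}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\POP}{\mathrm{POP}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Opacity by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strategic users who cannot see a classifier respond to their own estimate of it. The resulting change in prediction error is called the price of opacity. Ghalme et al.\ proved that this price is positive whenever the mass of users whose outcome changes exceeds twice the error under transparency. In this note we prove their theorem with a single union bound: of two different predictions, at least one is wrong. The proof needs no auxiliary lemma and holds for any set of labels. We also shorten the proof of their description of the affected users, and correct a disjointness claim in it.
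\end{abstract}

\section{Introduction}
\label{sec:intro}

People who are judged by a decision rule have reason to adapt to it. \emph{Strategic classification} \citep{BS11,HMPW16} asks how to learn rules that remain accurate when they do. Take a bank that screens loan applicants. If it publishes its rule, it can predict how applicants will adjust their records. If it does not, applicants adjust to a guess, and the bank's prediction of their behavior may fail.

\citet{GNETR21} measure the effect of secrecy by the \emph{price of opacity} (POP): the error of a classifier when it is hidden, minus its error when it is published. The users who receive different decisions under the two policies form the \emph{enlargement set}. Their main theorem says that POP is positive once the mass of this set exceeds twice the error of the published classifier. To prove it, they split the set in two according to the true label, express both its mass and POP through the two parts, and bound one of the parts.

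{\bf Our Results.}
We prove the theorem at full strength without splitting the set (Thm.~\ref{thm:main}). Every user in the enlargement set is misclassified under at least one policy, so the two errors add up to at least the mass of the set. If the transparent error is less than half of that mass, then the opaque error is more than half of it. This is the entire argument. The original proof is already short and yields the same numerical bound; what we remove is the partition and the two identities that rest on it.

A second theorem of \citet{GNETR21} describes the enlargement set without reference to labels. We replace its three-case analysis by the observation that a best response maximizes the classifier over the points within reach (Thm.~\ref{thm:E}). The two sets in the description do cover the enlargement set, but contrary to the original statement they can overlap, and we identify the overlap. Examples on the real line show that the overlap occurs and that the union bound is tight (Sec.~\ref{sub:linear}). The proof of the main theorem uses none of this.

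{\bf More Related Work.}
Our union bound is the standard triangle inequality for classification error, and we claim no novelty for it. It is a basic tool in learning from several sources \citep{CKW08} and in domain adaptation \citep{BBCKPV10}. \citet{ZC21} treat a classifier composed with the users' response as an ordinary classifier, and describe manipulation by the points each user can reach; we use both ideas. \citet{LU22} bring domain adaptation techniques to strategic learning, to bound from above the loss under a misspecified manipulation graph.

Among later studies of partly informed users, \citet{CSSVZ24} give the users a prior over classifiers, \citet{SXY25} ask whether to reveal classifiers in online learning, and \citet{HR26} let the learner announce a set of possible classifiers. The closest later argument we know is that of \citet[Prop.~4.3, App.~C.3]{Lv26} for behaviorally biased users. They too bound an increase in error from below by a disagreement term minus twice a baseline error, and like \citet{GNETR21} they do so by separating the change in loss into positive and negative parts. We have not found the direct proof of Thm.~\ref{thm:main} in the literature.

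\section{Preliminaries and Setup}
\label{sec:prelims}

We use the model and notation of \citet{GNETR21}.

{\bf Classification.}
A user has features $x\in\X\subseteq\R^d$ and a label $y\in\{\pm1\}$. Probabilities are over $(x,y)\sim D$, where $D$ is an arbitrary joint distribution. This includes the case $y=h(x)$ for a ground-truth function $h$. A classifier is a map $\X\to\{\pm1\}$, and $\calH$ is a class of classifiers.

{\bf Strategic Responses.}
Presenting features $u$ in place of $x$ costs $c(x,u)\ge0$, and turning a rejection into an acceptance is worth $2$. For a classifier $g$, let $C_g(x)=\{u \mid c(x,u)<2,\ g(u)=1\}$. A user who believes that $g$ is in force presents
\begin{equation}
\label{eq:response}
\Delta_g(x)=
\begin{cases}
\displaystyle\argmin_{u\in C_g(x)}c(x,u) & \text{if } g(x)=-1 \text{ and } C_g(x)\ne\emptyset;\\
x & \text{otherwise.}
\end{cases}
\end{equation}
As in the original model, we take for granted that minima are attained, that ties are broken by a fixed rule, and that all maps are measurable.

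{\bf Transparent and Opaque Policies.}
The learner, called \emph{Jury}, deploys a classifier $f\in\calH$. Under the \emph{transparent} policy the user population, called \emph{Contestant}, knows $f$, and user $x$ receives the prediction $f(\Delta_f(x))$. Under the \emph{opaque} policy Contestant responds to an estimate $\fhat$, and user $x$ receives $f(\Delta_\fhat(x))$. It will not matter how $f$ and $\fhat$ were learned.

\section{Jury in the Dark, Revisited}
\label{sec:dark}

We first recall the quantities that compare the two policies. We then give the general results, and end with examples.

\subsection{Price of Opacity and the Enlargement Set}
\label{sub:POP}

\begin{definition}[Price of Opacity]
The error of $f$ against users who respond to $g$ is $\err(f,g)=\pr\{y\ne f(\Delta_g(x))\}$. The \textbf{price of opacity} is $\POP=\err(f,\fhat)-\err(f,f)$.
\end{definition}

{\bf Enlargement Set.}
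The users whose outcome depends on the policy form the set
\[
E=\{x \mid f(\Delta_f(x))\ne f(\Delta_\fhat(x))\}.
\]

{\bf Jury's Learning Error.}
Let $\fstar$ minimize $\err(g,g)$ over $g\in\calH$. The excess error $\epsilon_1$ of $f$ is defined by
\begin{equation}
\label{eq:eps}
\err(f,f)=\err(\fstar,\fstar)+\epsilon_1.
\end{equation}

\subsection{Main Results}
\label{sub:main}

The following is the main theorem of \citet{GNETR21}. It says that when opacity changes enough outcomes, Jury is strictly more accurate if he publishes $f$.

\begin{theorem}[{\citealp[Thm.~2]{GNETR21}}]
\label{thm:main}
If $\pr\{x\in E\}>2\,\err(\fstar,\fstar)+2\epsilon_1$, then $\POP>0$.
\end{theorem}

\begin{proof}
For $x\in E$ the predictions $f(\Delta_f(x))$ and $f(\Delta_\fhat(x))$ differ, so at least one of them differs from $y$. By the union bound,
\begin{equation}
\label{eq:union}
\pr\{x\in E\}\ \le\ \err(f,f)+\err(f,\fhat)\ =\ 2\,\err(f,f)+\POP.
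\end{equation}
By the hypothesis and Eq.~\eqref{eq:eps}, the left side exceeds $2\,\err(f,f)$. Hence $\POP>0$.
\end{proof}

For comparison, the original proof introduces the masses $\POP^+$ and $\POP^-$ of the users who are classified correctly only under transparency and only under opacity, respectively. It establishes the three relations
\[
\pr\{x\in E\}=\POP^++\POP^-,\qquad \POP=\POP^+-\POP^-,\qquad \POP^-\le\err(f,f),
\]
and then eliminates the two auxiliary quantities. Above, one inclusion of events does the work of all three relations.

The first of those relations can fail with three or more labels, since two different predictions may both be wrong. Our proof uses neither the number of labels nor the form of the response in Eq.~\eqref{eq:response}. It therefore applies unchanged to any label set and any user behavior. In particular, each user may learn her own $\fhat$ from her own random sample, with probabilities taken over that sample as well.

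{\bf Describing the Enlargement Set.}
To apply Thm.~\ref{thm:main} one must locate $E$, and here the form of the response does matter. For $i,j\in\{\pm1\}$ let $S_{i,j}=\{x \mid f(x)=i,\ \fhat(x)=j\}$. Following \citet{GNETR21}, put
\begin{align*}
E_{-1,1}&=\{x \mid \Delta_\fhat(x)\in S_{-1,1},\ f(\Delta_f(x))=1\};\\
E_{1,-1}&=\{x \mid \Delta_f(x)\in S_{1,-1}\setminus\{x\},\ \Delta_\fhat(x)=x\}.
\end{align*}
Users in the first set expect to be accepted but are not. Users in the second stay where they are, although moving would have paid off.

\begin{theorem}
\label{thm:E}
The enlargement set has the following properties:\\
(a) $x\in E$ if and only if $f(\Delta_f(x))=1$ and $f(\Delta_\fhat(x))=-1$.\\
(b) $E=E_{-1,1}\cup E_{1,-1}$.\\
(c) $E_{-1,1}\cap E_{1,-1}=\{x\in E_{1,-1} \mid \fhat(x)=1\}$.
\end{theorem}

Parts (a) and (b) are due to \citet[Cor.~4 and Thm.~3]{GNETR21}, who deduce (a) from (b). Our proof (App.~\ref{app:main}) goes in the opposite order. They also state that the union in (b) is disjoint, which is not always so (Prop.~\ref{prop:overlap}). By (c), adding the condition $\fhat(x)=-1$ to the definition of $E_{1,-1}$ makes it a partition. Their main theorem does not depend on this point.

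\subsection{Examples with Linear Classifiers}
\label{sub:linear}

In this section $\X=\R$ and $c(x,u)=|u-x|$. A \emph{threshold classifier} $g$ accepts exactly the points $x\ge t_g$. Proofs are in App.~\ref{app:linear}.

\citet{GNETR21} show that their condition is tight by a calculation with Gaussians. A distribution on three points is enough.

\begin{proposition}
\label{prop:tight}
For all $a,b\ge0$ with $a+b\le1$, there are a distribution $D$ and threshold classifiers $f,\fhat$ such that $\err(f,f)=a$, $\err(f,\fhat)=b$ and $\pr\{x\in E\}=a+b$.
\end{proposition}

Thus Eq.~\eqref{eq:union} can hold with equality. Taking $a=b>0$ gives $\POP=0$, so in Thm.~\ref{thm:main} neither the strict inequality nor the factor $2$ can be relaxed. The next result concerns the overlap in Thm.~\ref{thm:E}.

\begin{proposition}
\label{prop:overlap}
There are linear classifiers $f,\fhat$ for which $E_{-1,1}\cap E_{1,-1}\ne\emptyset$. If $f$ and $\fhat$ are both threshold classifiers, the intersection is empty.
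\end{proposition}

\section{Discussion}

The sufficient condition for a positive price of opacity holds for any two predictors: one that is far from an accurate predictor must itself be inaccurate. Incentives enter only in determining which users lie in $E$. The same condition is therefore available in models of partial disclosure or of biased users, and the work specific to each model is to bound the mass of its enlargement set from below.

\appendix
\section{Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:E} in Section~\ref{sub:main}}
\label{app:main}

\begin{proof}
Let $N(x)=\{x\}\cup\{z \mid c(x,z)<2\}$ be the set of points within reach of $x$. For every classifier $g$, Eq.~\eqref{eq:response} gives:
\begin{itemize}
\item[(i)] $\Delta_g(x)$ lies in $N(x)$ and maximizes $g$ there, since $g(\Delta_g(x))=-1$ only if $g(x)=-1$ and $C_g(x)=\emptyset$.
\item[(ii)] If $\Delta_g(x)\ne x$, then $g(x)=-1$ and $g(\Delta_g(x))=1$.
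\end{itemize}
Write $u=\Delta_f(x)$ and $v=\Delta_\fhat(x)$. By (i), $f(v)\le f(u)$ and $\fhat(u)\le\fhat(v)$. The first inequality proves (a), and (a) in turn gives
\begin{equation}
\label{eq:first}
E_{-1,1}=\{x\in E \mid \fhat(v)=1\}.
\end{equation}
If $x\in E\setminus E_{-1,1}$, then $\fhat(v)=-1$. Hence $\fhat(u)=-1$, and $v=x$ by (ii). By (a), $f(u)=1$ and $u\ne v$, so $x\in E_{1,-1}$. Conversely, if $x\in E_{1,-1}$, then $u\ne x=v$, so (ii) gives $f(u)\ne f(v)$ and $x\in E$. This proves (b). Finally, every $x\in E_{1,-1}$ lies in $E$ and has $v=x$, so (c) follows from Eq.~\eqref{eq:first}.
\end{proof}

\subsection{Proofs of Propositions in Section~\ref{sub:linear}}
\label{app:linear}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Place masses $a$, $b$ and $1-a-b$ at $-\frac12$, $\frac12$ and $-2$, respectively, and let $y=1$ exactly when $x\ge0$. Take $t_f=1$ and $t_\fhat=3$. Under transparency the users at $\pm\frac12$ move to $1$ and are accepted, while those at $-2$ stay and are rejected. So $\err(f,f)=a$. Under opacity every user is at distance more than $2$ from $t_\fhat$, so nobody moves and $f$ rejects everyone. So $\err(f,\fhat)=b$. The outcome changes for exactly the users at $\pm\frac12$, whose mass is $a+b$.
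\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Let $f$ accept exactly $[0,\infty)$, let $\fhat$ accept exactly $(-\infty,-1]$, and take $x=-\frac32$. Then $\Delta_f(x)=0\in S_{1,-1}$ and $\Delta_\fhat(x)=x\in S_{-1,1}$, so $x$ lies in both sets.

Now let $f$ and $\fhat$ be threshold classifiers. Every $x\in E_{1,-1}$ satisfies $x<t_f\le\Delta_f(x)<t_\fhat$, so $\fhat(x)=-1$. The intersection is then empty by Thm.~\ref{thm:E}(c).
\end{proof}

\end{document}
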